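# Repeated Contexts: On the Memory at Which the Kiefer–Weiss Test Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kiefer–Weiss problem is studied with the expected sample size maximized over all Markov chains of order $m$ on a finite alphabet. These classes connect the classical problem to its nonparametric variant. It is shown that the advantage of sequential over fixed-sample-size testing disappears at a sharp threshold in $m$. Let $n$ be the nominal sample size. Below an explicit critical order $\gamma^*\log n$, the classical saving $\kappa\sqrt n$ is retained, including its constant, without any stationarity or mixing assumption. Above it, every test saves $o(\sqrt n)$ samples, even against stationary ergodic chains. The transition is located to within $O(\log\log n)$, and the saving is determined at every order up to logarithmic factors and terms. It is governed by the number of repeated contexts in a sample. One deterministic test achieves these bounds for all orders at once. For symmetric coin flipping, the critical order is $\frac32\log_2 n$, where the chains have far more parameters than there are samples.

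## Prologue

Odile sorted coins for a fairground. Each was loaded toward heads or toward tails, and she had a machine that tossed it and printed the results. The machine was rented by the toss, and she suspected that on some days it ignored the coin and made the results up. It had no clock and no counter. All it could see was the stretch of tape still inside its housing.

That was enough. By printing the opposite of its last entry, it kept heads and tails level and denied her an early verdict. So Odile learned to stop when a tape looked contrived. The rental company answered with longer and longer housings, until the machine could follow more rules than she would ever see tosses.

She gave up on learning the rules and looked for stretches of tape that occurred twice. At both places the machine had seen the same thing, so it could not have known which of the two it was at, or whether heads or tails was ahead. This served her well, until a machine arrived with a housing so long that even honest tapes hardly repeated themselves.

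## 1 Introduction

Kiefer and Weiss [1] asked for the test that minimizes the largest expected sample size over a parametric family, subject to bounds on the error probabilities. Fauß and Poor [2] replaced this family by the set of all distributions on the sequence space. They also asked which constraints a sequential test can bear before it collapses to a fixed-sample-size test (FSST).

This paper answers that question for constraints of the following kind: the bound on the expected sample size must hold for every source with memory $m$. The answer is a phase transition. Robustness against memory costs a vanishing fraction of the classical saving up to a critical order, and nearly all of it shortly afterwards.

Section 2 reviews earlier work. Section 3 states the main theorem and constructs the test. Section 4 derives the critical order, Section 5 treats coin flipping, and Section 6 lists open questions. The main proofs are given in the appendices.

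### 1.1 Notation and Assumptions

The samples $X_1,X_2,\dots$ take values in a finite set $\mathcal X$. Under hypothesis $\mathcal H_i$, $i=1,2$, they are i.i.d. with distribution $P_i$. The mass functions $p_1\ne p_2$ are strictly positive.

A test consists of a stopping time $\tau$ and a decision, both possibly randomized. It is *feasible* if it wrongly rejects $\mathcal H_i$ with probability at most $\alpha_i$. The smallest sample size of a feasible FSST is denoted by $N$.

Limits are taken as $\alpha_1,\alpha_2\to0$, with $\log\alpha_1/\log\alpha_2$ confined to a compact subset of $(0,\infty)$. Positive constants $c,C$ depend only on this set and on $P_1,P_2$, and may change from line to line.

The class $\mathbb M_m$ contains all time-homogeneous Markov chains of order $m$ on $\mathcal X$. Their transition probabilities and the law of their first $m$ samples are arbitrary. In particular, $\mathbb M_m\subset\mathbb M_{m+1}$.

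The total variation distance, which is half the $\ell^1$ distance, is written $\|\cdot\|$. Entropy is denoted by $H$, and $\zeta$ is a standard normal variable with distribution function $\Phi$.

## 2 Model Mismatch and Memory

### 2.1 Independent Samples

For $\theta\in(0,1)$, let $Q$ have mass function $q\propto p_1^{1-\theta}p_2^{\theta}$, and let $I_i=D_{\rm KL}(Q\Vert P_i)$. Choose the unique $\theta$ for which $I_1/I_2=\log\alpha_1/\log\alpha_2$. It stays in a compact subset of $(0,1)$. Put $\mathbb Q=Q^{\mathbb N}$, $I=\min\{I_1,I_2\}$, and

$$
n=\lceil|\log\alpha_1|/I_1\rceil,\qquad\text{so that}\qquad e^{-nI_i}\le\alpha_i\le e^{-(n-1)I_i}. \tag{1}
$$

Let $\sigma^2$ be the variance of $\log(p_2/p_1)$ under $Q$. Let $\xi$ be $\log(p_2/p_1)$ standardized to mean zero and variance one under $Q$, and let $S_t=\sum_{s=1}^t\xi(X_s)$. With $b_1=\theta\sigma/I_1$ and $b_2=(1-\theta)\sigma/I_2$,

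$$
\prod_{s\le t}\frac{q(X_s)}{p_1(X_s)}=e^{I_1(t+b_1S_t)},\qquad
\prod_{s\le t}\frac{q(X_s)}{p_2(X_s)}=e^{I_2(t-b_2S_t)}. \tag{2}
$$

Finally, define

$$
h(y)=\max\{b_1y,-b_2y\},\qquad \kappa=\min_{a\in\mathbb R}\mathbb E\,h(\zeta+a).
$$

Lorden's 2-SPRT [3] stops when one of the ratios in (2) becomes large, which is essentially when $t+h(S_t)\ge n$. Huffman [4] showed that the Kiefer–Weiss value in a one-parameter exponential family is $n-\kappa\sqrt n+o(\sqrt n)$, and Dragalin and Novikov [5] refined the remainder. Since $N=n+O(\log n)$, the classical saving is $\kappa\sqrt n$ to leading order. It arises because an i.i.d. source resembling $Q$ cannot prevent $S_n$ from fluctuating on the scale $\sqrt n$.

### 2.2 Dependent Samples

A source with memory can suppress these fluctuations. For dependent data, Lai [6] proved first-order optimality of the 2-SPRT under a single specified law. First-order results, however, do not separate the Kiefer–Weiss test from the FSST.

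The maximum over all laws was studied in [2], using the minimax theory of [7]. Fauss, Poor and Zoubir [8] later solved that problem through a Bellman equation and showed that it reduces to the FSST for deterministic stopping rules. In these works the source may choose its conditional distribution anew after each history, which makes dynamic programming possible. A bound on the memory ties these choices together across time, so a different approach is needed.

Several known ideas enter the approach taken here. The observation that a test may stop once it recognizes an unfavorable source is from [2]. Collision counts are a standard tool in distribution testing [9]. The proofs use the entropy method for random walks [10], ball growing in graphs [11], and the local lemma for permutations [12, 13].

## 3 The Kiefer–Weiss Problem with Memory

Define the minimax expected sample size and the saving over the FSST by

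$$
V_m=\inf_{\text{feasible tests}}\ \sup_{\mathbb P\in\mathbb M_m}\mathbb E_{\mathbb P}[\tau],\qquad \Delta_m=N-V_m\ge0 .
$$

For a word $z\in\mathcal X^m$, write $q(z)=\prod_jq(z_j)$, and let

$$
R_m=\sum_{z\in\mathcal X^m}\min\bigl\{nq(z),\,(nq(z))^2\bigr\}.
$$

Among $n$ words drawn independently from $Q^m$, the expected number that coincide with another one is of order $R_m$. Note that $R_m\le n$. Moreover, $R_m\le n^2(\max q)^m\le1$ for

$$
m\ge m_0:=\lceil 2\log n/\log(1/\max q)\rceil=O(\log n).
$$

**Theorem 3.1 (Minimax Saving).** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $n$ and all $m\ge1$,*

$$
\min\Bigl\{(\kappa-\varepsilon)\sqrt n,\ \frac{c_\varepsilon R_m}{\log^5n}\Bigr\}-C\log n\ \le\ \Delta_m\ \le\ \min\bigl\{(\kappa+\varepsilon)\sqrt n,\ C(R_m+\log n)\bigr\}.
$$

*The lower bound is achieved for all $m$ simultaneously by one deterministic test that takes at most $N+C\log n$ samples.*

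The proof, in Appendix A, combines the three theorems that follow. The first supplies unfavorable sources.

**Theorem 3.2 (Unfavorable Chains).** *For every feasible test there is an i.i.d. law with positive mass function under which*

$$
\mathbb E[\tau]\ge n-(\kappa+o(1))\sqrt n,
$$

*where the $o(1)$ term does not depend on the test. For large $n$ and every $m$, there is also a stationary chain in $\mathbb M_m$ with strictly positive transition probabilities under which*

$$
\mathbb E[\tau]\ge n-C(R_m+\log n).
$$

See Appendix B for the proof. The idea is that a chain of order $m$ can recite any sequence in which no word of length $m$ repeats, including one that ends with $S$ near zero. The absence of repeats gives the test only $O(R_m+\log n)$ units of log-likelihood.

The test is constructed next. Fix a small $\delta\in(0,1/10)$, and put $\lambda=\log n$ and $\rho_m=R_m/\lambda^5$. Call $m$ *active* if $\rho_m\ge\lambda$, which forces $m\le m_0$. Let $K$ be the power of two in $(n/8,n/4]$. For active $m$, define four time scales by rounding the following numbers up to powers of two:

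$$
\ell\approx\frac{n}{\delta^3\lambda^3\rho_m},\qquad w\approx\frac{n}{\delta^7\rho_m},\qquad L\approx\frac{n}{\delta^{11}\rho_m},\qquad W\approx\sqrt{nL}. \tag{3}
$$

For fixed $\delta$ and large $n$, it holds that $2m\le\lambda^2\le\ell\le w\le L\le W=o(n)$, uniformly over active $m$. In particular, all four scales divide $K$.

The *context* at time $t\ge0$ is $Z_t=(X_{t+1},\dots,X_{t+m})$. Split $\{0,\dots,K-1\}$ into $K/\ell$ consecutive *cells* of length $\ell$. Two cells are *adjacent* if some context occurs in both. Let $\omega(t,r)$ be the difference between the maximum and the minimum of $S_t,\dots,S_{t+r}$. Averages over $0\le t<K$ are written $\langle\cdot\rangle_t$.

Let $A_m$ be the event that the following three conditions hold.

1. **Repeats.** Whenever two disjoint sets of cells each contain at least a fraction $\delta$ of all cells, some cell of the first is adjacent to some cell of the second.
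2. **Normal increments.** For all $y\in\mathbb R$, $\bigl|\langle\mathbf 1\{S_{t+L}-S_t\le y\sqrt L\}\rangle_t-\Phi(y)\bigr|\le\delta$.
3. **Few large excursions.** $\langle\mathbf 1\{\omega(t,w)>\delta\sqrt L\}\rangle_t\le\delta$ and $\langle\mathbf 1\{\omega(t,W)>\delta\sqrt n\}\rangle_t\le\delta$.

These events depend only on the first $n/2$ samples. Let $D$ be the largest value of $\delta^{15}\rho_m$ over the active $m$ for which $A_m$ fails, with $D=0$ if there is none. The test stops at

$$
\tau^*=\min\{t\ge n/2:\ t+h(S_t)\ge n+2\lambda/I-D\}. \tag{4}
$$

It rejects $\mathcal H_1$ if $S_{\tau^*}\ge0$, and $\mathcal H_2$ otherwise. Thus it is a 2-SPRT whose deadline is brought forward when the early samples look implausible under $\mathbb Q$.

**Theorem 3.3 (Feasibility).** *For every sufficiently small $\delta$, the test (4) is feasible for all sufficiently large $n$.*

This is shown in Appendix C. The main difficulty lies with chains that pass the three checks.

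**Theorem 3.4 (Persistence of Fluctuations).** *Let $\varepsilon>0$. For every sufficiently small $\delta$, the following holds for all sufficiently large $n$. If $m$ is active and $\mathbb P\in\mathbb M_m$ satisfies $\mathbb P(A_m)\ge1-\delta$, then*

$$
\mathbb E_{\mathbb P}[\tau^*]\le n-(\kappa-\varepsilon)\sqrt n .
$$

The proof is given in Appendix D. In outline, the chain's forecast of its own state, averaged over $w$ steps, changes slowly along a trajectory. It is also identical at any two times with the same context. Condition 1 therefore forces it to be nearly constant. Such a chain can neither remember an increment of $S$ long enough to cancel it, nor tell that the deadline is near. This holds even though the chain may visit most of its contexts at most once.

## 4 Properties of the Minimax Saving

The critical order follows by solving $R_m\approx\sqrt n$. In this section the ratio $\log\alpha_1/\log\alpha_2$, and hence $Q$, is fixed. Let $\varphi(s)=-\log\sum_xq(x)^s$, and define

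$$
\gamma^*=\min_{1<s\le2}\frac{s-\frac12}{\varphi(s)},\qquad
\gamma^{**}=\min_{1<s\le2}\frac{s}{\varphi(s)},\qquad
r(\gamma)=\min_{1\le s\le2}\{s-\gamma\varphi(s)\}.
$$

**Corollary 1.** *The saving passes through the following regimes.*

1. *If $m\le\gamma^*\log n-C\log\log n$, then $\Delta_m=(\kappa+o(1))\sqrt n$.*
2. *If $m-\gamma^*\log n\to\infty$, then $\Delta_m=o(\sqrt n)$.*
3. *If $m/\log n\to\gamma\in[\gamma^*,\gamma^{**})$, then $\Delta_m=n^{r(\gamma)+o(1)}$.*
4. *If $m\ge\gamma^{**}\log n$, then $\Delta_m=O(\log n)$.*

The corollary is derived in Appendix E. Its first statement extends Huffman's expansion from a one-parameter family to all chains of subcritical order.

The last statement concerns the other extreme. The minimax value over all laws, studied in [2, 8], lies between $V_m$ and $N$. By Theorem 3.2, stationary ergodic chains of logarithmic order already account for that value to within $O(\log n)$ samples.

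Discreteness is essential. For nonatomic hypotheses on the real line, order one is already as hard as the fully nonparametric problem. Indeed, every sequence of distinct values is the path of a deterministic first-order chain, and a test can stop at the first repeated value without changing its error probabilities.

## 5 Example: Coin Flipping

Consider the example in [2], with success probabilities $0.8$ and $0.2$ and $\alpha_1=\alpha_2$. Then $Q$ is the fair coin, $|S_t|$ is the absolute difference between the numbers of heads and tails, and

$$
I=\log\tfrac54,\qquad \kappa=\sqrt{\frac2\pi}\,\frac{\log2}{\log(5/4)}\approx2.48,\qquad R_m=\min\{n,\ n^22^{-m}\}.
$$

The rule $t+h(S_t)\ge n$ is defeated at $m=1$, since alternating heads and tails keeps $S_t$ bounded. Theorem 3.1 shows that much more can be withstood.

| Order of the source | Minimax saving |
|---|---|
| $m\le\frac32\log_2n-6\log_2\log n$ | $(\kappa+o(1))\sqrt n$ |
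| $m-\frac32\log_2n\to\infty$ | $o(\sqrt n)$ |
| $m\sim a\log_2n$ with $\frac32<a<2$ | $n^{2-a+o(1)}$ |
| $m\ge2\log_2n$ | $O(\log n)$ |

A natural alternative to (4) would replace $\mathbb Q$ in the 2-SPRT by a Bayesian mixture over $\mathbb M_m$. The usual regret bound for that mixture is of order $2^m\log n$, so it exceeds the entire saving once $m\ge\frac12\log_2n$. The true threshold is three times as large. Near it, the source has about $n^{3/2}$ free parameters.

## 6 Conclusion and Outlook

A minimax sequential test keeps its full advantage while a typical sample contains substantially more than $\sqrt n$ repeated contexts. Once it contains fewer, the number of repeats takes the place of $\sqrt n$, up to logarithms. Several questions remain.

- The constants in (3) were chosen for ease of proof, and condition 1 involves exponentially many sets. Is there an efficient test with the same guarantee that is useful at moderate $n$?
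- What is the threshold for hidden Markov sources, where a repeated state cannot be observed?
- How does $\Delta_m/\sqrt n$ behave when $R_m$ is of order $\sqrt n$?

The factor $\log^5n$ arises from using only nonoverlapping contexts and from two estimates in Step 1 of Appendix D. It may well be unnecessary.

**Conjecture 1.** *Theorem 3.1 remains true with $R_m$ in place of $R_m/\log^5n$.*

## Appendix A: Proof of Theorem 3.1

By (1) and (2), the FSST that decides by the sign of $S_n$ is feasible, so $N\le n$. The upper bound now follows from Theorem 3.2. Applying that theorem with $m=m_0$ to the shortest feasible FSST also gives $N\ge n-C\lambda$.

For the lower bound, choose $\delta$ small enough for Theorems 3.3 and 3.4. Since $h\ge0$ and $D\le n/\lambda^5$,

$$
\tau^*\le n+2\lambda/I+1-D\le N+C\lambda. \tag{5}
$$

This proves the claim for inactive $m$, where $\rho_m<\lambda$.

Let $m$ be active and $\mathbb P\in\mathbb M_m$. If $\mathbb P(A_m)\ge1-\delta$, Theorem 3.4 applies. Otherwise $\mathbb E_{\mathbb P}[D]\ge\delta^{16}\rho_m$, and (5) gives $\mathbb E_{\mathbb P}[\tau^*]\le n+C\lambda-\delta^{16}\rho_m$. The theorem follows with $c_\varepsilon=\delta^{16}$. ∎

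## Appendix B: Proof of Theorem 3.2

Fix a feasible test. Splitting according to the rejected hypothesis and using (1) and (2) gives, for all $t$ and $d\ge0$,

$$
\mathbb Q\bigl(\tau\le t,\ t+h(S_t)\le n-1-d\bigr)\le\sum_{i=1}^2\alpha_ie^{I_i(n-1-d)}\le2e^{-Id}. \tag{6}
$$

**The i.i.d. source.** Let $a$ attain the minimum defining $\kappa$, so that $|a|\le C$. Let $\mathbb P$ be i.i.d. with mass function $q\,(1+a\xi/\sqrt n)$. Under $\mathbb P$, the mean of $\xi(X_1)$ is $a/\sqrt n$ and its variance tends to one.

On the first $n$ samples, $\mathbb E_{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]=(1+a^2/n)^n\le C$. The Cauchy–Schwarz inequality and (6) with $d=n^{1/4}$ therefore yield

$$
n-\mathbb E_{\mathbb P}[\tau]\le\sum_{t<n}\mathbb P(\tau\le t)\le\sum_{t<n}\mathbb P\bigl(h(S_t)>n-1-t-n^{1/4}\bigr)+o(1).
$$

Passing to subsequences, assume that $\theta$ converges. For $t=\lfloor n-u\sqrt n\rfloor$, the last summand tends to $\Pr(h(\zeta+a)>u)$ by the central limit theorem. It is at most $Ce^{-cu^2}$ by Hoeffding's inequality. By dominated convergence, the sum is $(\kappa+o(1))\sqrt n$. This proves the first claim.

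The second claim follows from the first if $R_m>\sqrt n$. For $m>m_0$ it follows from the case $m=m_0$. Assume from now on that $R_m\le\sqrt n$ and $m\le m_0$.

**Balanced sequences without repeats.** Let $n/2\le t\le n$. Choose integers $t_x$ with sum $t$ and $|t_x-tq(x)|\le1$. Let $\mathcal T\subset\mathcal X^t$ consist of the sequences with these letter counts. On $\mathcal T$, $|S_t|\le C$. The standard bound for type classes [14, Ch. 11] gives $Q^t(\mathcal T)\ge n^{-C}$.

Let $\mathcal B\subset\mathcal T$ consist of the sequences whose $t$ cyclic subwords of length $m$ are all distinct. The claim is that

$$
|\mathcal B|/|\mathcal T|\ge e^{-C(R_m+m)}. \tag{7}
$$

The following form of the local lemma is used [12, 13]. For a uniformly random bijection between finite sets, call an event *canonical* if it prescribes the images of some points. In a finite family of canonical events, call two events neighbors if they share a point or an image. Suppose that numbers $x_E\in(0,1)$ satisfy $\Pr(E)\le x_E\prod_{E'}(1-x_{E'})$, with the product over the neighbors of $E$. Then, with probability at least $\prod_E(1-x_E)$, no event of the family occurs.

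Generate a uniform element of $\mathcal T$ by a random bijection from $t$ cyclic positions to $t$ balls, of which $t_x$ carry the letter $x$. Any prescription of letters $x_1,\dots,x_k$ at $k\le2m$ positions has probability at most

$$
\prod_{j\le k}\frac{tq(x_j)+1}{t-2m}\le2\prod_{j\le k}q(x_j).
$$

Call $z\in\mathcal X^m$ *heavy* if $nq(z)>1$, and *light* otherwise. A sequence lies in $\mathcal B$ if it avoids the following three kinds of pattern.

- **A heavy word at some position.** These patterns have total probability at most $2n\sum_{\rm heavy}q(z)\le2R_m$.
- **The same light word in two disjoint windows.** The total is at most $n^2\sum_{\rm light}q(z)^2\le R_m$.
- **The same light word $z$ in two windows at offset $j<m$.** Such a pattern is determined by its first $j$ letters $v$, and it has probability at most $2q(v)q(z)\le2q(v)/n$. Summing over $v$, $j$ and the position gives at most $2m$.

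Split each pattern into canonical events by specifying the balls. Their probabilities sum to at most $\mu=3R_m+2m$, and each involves at most $2m$ positions and $2m$ balls.

The family is invariant under rotations of the positions and under permutations of balls carrying the same letter. Hence the events involving a given position or ball have total probability at most $Cm\mu/n$. An event and its neighbors thus have total probability at most $Cm^2\mu/n\le1/4$. The local lemma applies with $x_E=2\Pr(E)$, and $\prod_E(1-x_E)\ge e^{-4\mu}$. This proves (7).

**The chains.** For $\boldsymbol x\in\mathcal B$, let $\mathbb P_{\boldsymbol x}$ be the law of the periodic repetition of $\boldsymbol x$, started at a uniform phase. Each context determines the phase, so $\mathbb P_{\boldsymbol x}$ is a stationary element of $\mathbb M_m$.

The set $\mathcal B$ is rotation invariant, and $Q^t$ is constant on it. Under the average of the laws $\mathbb P_{\boldsymbol x}$, the first $t$ samples therefore have law $Q^t(\cdot\mid\mathcal B)$. Take $t=n-\lceil C'(R_m+\lambda)\rceil$ with $C'$ a large constant. By (6) and (7),

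$$
\frac1{|\mathcal B|}\sum_{\boldsymbol x\in\mathcal B}\mathbb P_{\boldsymbol x}(\tau\le t)\le2e^{-I(n-t-C)}\,n^Ce^{C(R_m+m)}<\frac1n .
$$

So $\mathbb P_{\boldsymbol x}(\tau\le t)<1/n$ for some $\boldsymbol x$.

At contexts not occurring in $\boldsymbol x$, let the next letter be uniform. The cycle is then reachable from every context, so the stationary law is unique. Now mix every transition distribution with a small multiple of the uniform one. As this multiple tends to zero, the stationary perturbed chain converges to $\mathbb P_{\boldsymbol x}$ on the first $t$ samples. For a small enough multiple it therefore satisfies $\mathbb P(\tau\le t)<1/n$, and hence $\mathbb E[\tau]\ge t-1$. ∎

## Appendix C: Proof of Theorem 3.3

It is first shown that, for small $\delta$, large $n$ and active $m$,

$$
\mathbb Q(A_m^c)\le Cn\exp(-c\,\delta^{14}\rho_m). \tag{8}
$$

**Condition 1.** Fix two disjoint sets of at least $\delta K/\ell$ cells each. From each cell one can select $\lfloor\ell/m\rfloor\ge\ell/(2m)$ contexts so that no two selected contexts share a sample. This gives two independent i.i.d. samples from $Q^m$, each of size at least $k=\delta n/(16m)$.

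The probability that two such samples have no common word is nonincreasing in their sizes. Two independent Poisson variables with mean $k/2$ are both at most $k$ with probability at least $1/4$. With $x_z=kq(z)/2$, the probability of no common word is therefore at most

$$
4\prod_z\bigl[1-(1-e^{-x_z})^2\bigr]\le4\prod_z(1+x_z)e^{-x_z}\le4\exp\Bigl(-\frac14\sum_z\min\{x_z,x_z^2\}\Bigr).
$$

The last sum is at least $(\delta/(32m))^2R_m\ge c\delta^2\lambda^3\rho_m$. There are at most $4^{K/\ell}\le\exp(C\delta^3\lambda^3\rho_m)$ pairs of sets. For small $\delta$, condition 1 thus fails with probability at most $4\exp(-c\delta^2\lambda^3\rho_m)$.

**Condition 2.** Split the times $t<K$ into residue classes modulo $L$. Each class gives $K/L$ independent increments. By the Berry–Esseen theorem, their normalized distribution function is within $\delta/2$ of $\Phi$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound show that the failure probability is at most

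$$
2L\exp(-\delta^2K/(2L))\le n\exp(-c\delta^{13}\rho_m).
$$

**Condition 3.** Let $(r,y)$ be $(w,\delta\sqrt L)$ or $(W,\delta\sqrt n)$. In both cases $y^2/r\ge c\delta^{-2}$ for large $n$. Hoeffding's maximal inequality gives $p:=\mathbb Q(\omega(0,r)>y)\le2e^{-cy^2/r}$.

A residue class modulo $r$ contains $K/r$ independent windows. For small $\delta$, the probability that more than a fraction $\delta$ of them have oscillation above $y$ is at most

$$
(2p^\delta)^{K/r}\le\exp(-c\,\delta y^2K/r^2).
$$

By (3), $\delta y^2K/r^2$ is of order $\delta^6\rho_m$ in the first case and $\delta^{14}\rho_m$ in the second. A union bound over the classes completes the proof of (8).

For small $\delta$, (8) implies

$$
\mathbb E_{\mathbb Q}[e^{I_iD}]\le1+\sum_{m\text{ active}}e^{I_i\delta^{15}\rho_m}\,\mathbb Q(A_m^c)\le1+Cnm_0\le n^2 .
$$

When $\mathcal H_i$ is rejected, the $i$th ratio in (2) is at least $\exp(I_i(n+2\lambda/I-D))$. Changing measure at the bounded stopping time $\tau^*$ shows that the $i$th error probability is at most $e^{-nI_i}n^{-2}\,\mathbb E_{\mathbb Q}[e^{I_iD}]\le\alpha_i$. ∎

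## Appendix D: Proof of Theorem 3.4

Suppose that the theorem fails. Then there is a sequence of counterexamples along which $\delta\to0$, with $n$ as large as desired in terms of $\delta$. In particular, it may be assumed that $n\to\infty$ and $W/K\le\delta^2$. Limits below refer to this sequence, and constants do not depend on $\delta$. Note that $L\to\infty$, $w/L\to0$ and $L/n\to0$.

Under $\mathbb P$, the contexts $Z_t$ form a first-order chain on $\mathcal X^m$. Denote its transition matrix by $\Pi$ and its natural filtration by $(\mathcal F_t)$. The increment $S_{t+1}-S_t$ is a function of $Z_t$. Define the averaged kernel and the forecast at time $t$ by

$$
G=\frac1w\sum_{u=0}^{w-1}\Pi^u,\qquad g_t=G(Z_t,\cdot).
$$

### Step 1: The Forecast Is Nearly Constant

The goal of this step is to show that

$$
\bigl\langle\mathbb E\|g_s-g_t\|\bigr\rangle_{s,t}\le C\delta . \tag{9}
$$

Put $\eta=\ell/w$, so that $1/n\le\eta\le C\delta^4/\lambda^3$. For a cell starting at time $t$, consider the martingale of probability vectors

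$$
M_u=\mathbb E[g_{t+\ell}\mid\mathcal F_{t+u}]=(\Pi^{\ell-u}G)(Z_{t+u},\cdot),\qquad0\le u\le\ell .
$$

Shifting the average that defines $G$ shows that $\|M_u-g_{t+u}\|\le\eta$. The inequalities of Doob and Pinsker give

$$
\mathbb E\max_u\|M_u-M_0\|^2\le4\,\mathbb E\|M_\ell-M_0\|^2\le2\,\mathbb E\,D_{\rm KL}(M_\ell\Vert M_0)=2\,\mathbb E[H(M_0)-H(g_{t+\ell})].
$$

The equality uses $\mathbb E[M_\ell\mid\mathcal F_t]=M_0$. Since $\|M_0-g_t\|\le\eta$, Fano's inequality gives

$$
|H(M_0)-H(g_t)|\le\eta m\log|\mathcal X|+\eta\log(e/\eta)\le C\eta\lambda .
$$

Consequently,

$$
\mathbb E\max_{u\le\ell}\|g_{t+u}-g_t\|^2\le4\,\mathbb E[H(g_t)-H(g_{t+\ell})]+C\eta\lambda .
$$

Average this over the $k=K/\ell\ge1/\eta$ cells. The entropy differences telescope to at most $m\log|\mathcal X|\le C\lambda$. Hence the average of the left-hand side is at most $C\eta\lambda\le C\delta^4/\lambda^2$.

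Call a cell *rough* if $\max_{u\le\ell}\|g_{t+u}-g_t\|>\delta/\lambda$, and *smooth* otherwise. The expected fraction of rough cells is at most $C\delta^2$. So, with probability at least $1-C\delta$, the event $A_m$ occurs and at most $\delta k$ cells are rough. Fix such an outcome, and consider the adjacency graph on the smooth cells.

Some ball of radius $\lceil\log_2k\rceil$ in this graph contains at least $\delta k$ cells. To see this, suppose otherwise. Pick a vertex, and let $j$ be the first radius at which its balls satisfy $|B_{j+1}|\le2|B_j|$. Then $j\le\log_2k$. Set $B_j$ aside, delete $B_{j+1}$, and repeat in the remaining graph until it is empty.

The sets put aside are mutually nonadjacent, and each has fewer than $\delta k$ cells. Together they contain at least $(1-\delta)k/2\ge3\delta k$ cells. They can thus be arranged into two groups of at least $\delta k$ cells each, which contradicts condition 1.

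Take a ball with at least $\delta k$ cells. By condition 1, fewer than $\delta k$ smooth cells are neither in it nor adjacent to it. Hence all but $2\delta k$ cells are joined to its center by a path of at most $C\lambda$ smooth cells.

Within a smooth cell, the forecast varies by at most $2\delta/\lambda$. Adjacent cells share a context, and therefore share a forecast. It follows that $\|g_s-g_t\|\le C\delta$ whenever $s$ and $t$ lie outside the $2\delta k$ exceptional cells. This proves (9).

### Step 2: The Chain Is Nearly Stationary up to Time $2n$

Let $\nu_t$ be the law of $Z_t$. Put $\nu=\langle\nu_t\rangle_t$ and $\mu_t=\nu_tG=\mathbb E[g_t]$. Since $\|\langle\mu_t\rangle_t-\nu\|\le w/K$, (9) implies

$$
\langle\|\mu_t-\nu\|\rangle_t\le C\delta. \tag{10}
$$

Given $r\le K/2$, there is therefore some $s<K/2$ with $\|\mu_s-\nu\|+\|\mu_{s+r}-\nu\|\le C\delta$. Since $\mu_{s+r}=\mu_s\Pi^r$ and $\Pi$ contracts total variation, $\|\nu\Pi^r-\nu\|\le C\delta$. A bounded number of applications of the triangle inequality extends this to all $r\le2n$.

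Choosing $s<K$ with $\|\mu_s-\nu\|\le C\delta$ and writing $\mu_t=\mu_s\Pi^{t-s}$ now gives

$$
\|\mu_t-\nu\|\le C\delta,\qquad K\le t\le2n. \tag{11}
$$

By (10) and (11), every function $f\colon\mathcal X^m\to[0,1]$ satisfies

$$
\sum_{t\le2n}\nu_tf\le w+\sum_{t\le2n}\mu_tf\le Cn(\nu f+\delta). \tag{12}
$$

### Step 3: A Block Increment Is Nearly Normal Given Both Endpoints

Let $\mathbb P_z$ and $\mathbb P_\nu$ denote the chain started from $z$ and from $\nu$. The latter is the original chain viewed from an independent uniform time $t<K$.

Let $U,U'$ be uniform on $\{0,\dots,w-1\}$, independent of each other and of the chain. Put

$$
T=U+L+U',\qquad Y=S_T/\sqrt L,\qquad Y^\circ=(S_{U+L}-S_U)/\sqrt L .
$$

Shifting a uniform time by $U+L$ changes its law by at most $2L/K\le2\delta^2$ in total variation. Hence (9) with the triangle inequality, and condition 3 with $\mathbb P(A_m^c)\le\delta$, respectively give

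$$
\mathbb E_\nu\|g_{U+L}-g_0\|\le C\delta,\qquad\mathbb P_\nu(|Y-Y^\circ|>2\delta)\le C\delta. \tag{13}
$$

Fix $y\in\mathbb R$ and let $f(z)=\mathbb P_z(S_L\le y\sqrt L)$, so that $\mathbb P_z(Y^\circ\le y)=Gf(z)$. For the original chain, define

$$
\chi_t=\frac1w\sum_{u<w}\mathbf 1\{S_{t+u+L}-S_{t+u}\le y\sqrt L\}.
$$

Then $\mathbb E[\chi_t\mid\mathcal F_t]=g_tf$, and $\chi_t$ is $\mathcal F_{t+2L}$-measurable. The differences $\chi_t-g_tf$ are bounded by one and orthogonal at lags of at least $2L$. Therefore

$$
\mathbb E|\langle\chi_t-g_tf\rangle_t|\le\sqrt{4L/K}\le2\delta .
$$

Condition 2 gives $\mathbb E|\langle\chi_t\rangle_t-\Phi(y)|\le C\delta$. Also $|g_sf-g_tf|\le\|g_s-g_t\|$. Combining these facts with (9) yields

$$
\mathbb E_\nu|Gf(Z_0)-\Phi(y)|=\langle\mathbb E|g_tf-\Phi(y)|\rangle_t\le C\delta. \tag{14}
$$

Given $U$ and the path up to time $U+L$, the endpoint $Z_T$ has law $g_{U+L}$. Thus, for every $z$,

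$$
\begin{aligned}
\mathbb E_z\bigl|\mathbb P_z(Y^\circ\le y\mid Z_T)-\Phi(y)\bigr|
&=\sum_{z'}\Bigl|\mathbb E_z\bigl[(\mathbf 1\{Y^\circ\le y\}-\Phi(y))\,g_{U+L}(z')\bigr]\Bigr|\\
&\le2\,\mathbb E_z\|g_{U+L}-g_0\|+|Gf(z)-\Phi(y)| .
\end{aligned}
$$

By (13) and (14), the $\nu$-average of this bound is at most $C\delta$, uniformly in $y$. Applying it at $y\pm2\delta$ and using the second part of (13) gives the same estimate with $Y$ in place of $Y^\circ$.

Let $\Gamma_{z,z'}$ be the conditional distribution function of $Y$ given $Z_0=z$ and $Z_T=z'$. Put $d(\Gamma)=\int|\Gamma(y)-\Phi(y)|\,\Phi(dy)\le1$. Integrating over $y$ gives

$$
\nu\psi\le C\delta,\qquad\text{where }\psi(z)=\mathbb E_z\,d(\Gamma_{z,Z_T}). \tag{15}
$$

Note that $d(\Gamma)\to0$ implies $\Gamma\to\Phi$ uniformly, because $\Gamma$ is monotone and $\Phi$ is continuous.

### Step 4: The Sum Contains a Full Normal Component

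Return to the original chain. Let $T_0$ be uniform on $\{0,\dots,L-1\}$, and let the gaps $T_j-T_{j-1}$ be copies of $T$. All these variables are independent of each other and of the chain.

Put $J=\lfloor n/(L+w-1)\rfloor$. Then $J\to\infty$, $JL/n\to1$ and $T_J\le2n$. Moreover,

$$
\mathbb E(T_J-n)^2\le C(L^2+Jw^2)=o(W^2). \tag{16}
$$

Let $Y_j=(S_{T_j}-S_{T_{j-1}})/\sqrt L$. Let $\mathcal G$ be generated by $S_{T_0}$ and $Z_{T_0},\dots,Z_{T_J}$; the gaps themselves are not revealed. By the Markov property, $Y_1,\dots,Y_J$ are independent given $\mathcal G$, with distribution functions $\Gamma_j=\Gamma_{Z_{T_{j-1}},Z_{T_j}}$.

All gaps are at least $L$, so $\sum_j\Pr(T_j=t)\le1/L$ for every $t$. By (12) and (15),

$$
\mathbb E\sum_{j=1}^Jd(\Gamma_j)=\sum_{j=1}^J\mathbb E\,\psi(Z_{T_{j-1}})\le\frac1L\sum_{t\le2n}\nu_t\psi\le C\delta J .
$$

Call $j$ *good* if $d(\Gamma_j)\le\sqrt\delta$. This property is $\mathcal G$-measurable, and the fraction of good indices tends to one in probability.

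Fix $B>0$, and let $p_B=\Pr(|\zeta|\le B)$ and $v_B=\operatorname{Var}(\zeta\mid|\zeta|\le B)$. Call $j$ *free* if it is good and $|Y_j|\le B$. By conditional independence, the fraction of free indices tends to $p_B$ in probability.

Enlarge $\mathcal G$ to $\mathcal G'$ by revealing the set of free indices and the values of all other $Y_j$. Given $\mathcal G'$, the free $Y_j$ remain independent. They are bounded by $B$, and their variances tend to $v_B$ uniformly. Furthermore,

$$
\frac{S_{T_J}}{\sqrt n}=a'+\sqrt{\frac Ln}\sum_{j\text{ free}}\bigl(Y_j-\mathbb E[Y_j\mid\mathcal G']\bigr),
$$

where $a'$ is $\mathcal G'$-measurable. By the Berry–Esseen theorem, the conditional distribution function of the second term converges uniformly, in probability, to that of $\sqrt{p_Bv_B}\,\zeta$.

For fixed $\Lambda>0$, let $h_\Lambda=\min\{h,\Lambda\}$. Every translate of this function has total variation $2\Lambda$. Hence

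$$
\mathbb E\,h_\Lambda(S_{T_J}/\sqrt n)\ge\inf_a\mathbb E\,h_\Lambda(\sqrt{p_Bv_B}\,\zeta+a)-o(1).
$$

As $B\to\infty$, $p_Bv_B\to1$, and $h_\Lambda$ is Lipschitz. As $\Lambda\to\infty$, $\inf_a\mathbb E\,h_\Lambda(\zeta+a)\to\kappa$, uniformly in $\theta$. Indeed, the expectation exceeds $\kappa$ when $|a|$ and $\Lambda$ both exceed a suitable constant, and the truncation error vanishes uniformly for bounded $a$. Therefore $\Lambda$ can be fixed so that

$$
\mathbb E\,h_\Lambda(S_{T_J}/\sqrt n)\ge\kappa-\varepsilon/2-o(1). \tag{17}
$$

### Step 5: The Chain Cannot Steer Near the Deadline

Let $\mathcal W=[n-W/4,\,n+W/4]$ and $t_0=n-W/2$. For each $u<w$, the window of length $W$ starting at $t_0+u$ contains $\mathcal W$.

Now put $f(z)=\mathbb P_z(\omega(0,W)>\delta\sqrt n)$. Condition 3 gives $\nu f\le2\delta$. By (11), the probability that $S$ oscillates by more than $\delta\sqrt n$ on $\mathcal W$ is at most $\mu_{t_0}f\le C\delta$. By (16), $T_J\in\mathcal W$ with probability tending to one. So, with probability tending to one,

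$$
|S_t-S_{T_J}|\le\delta\sqrt n\qquad\text{for all }t\in\mathcal W. \tag{18}
$$

Let $b=\max\{b_1,b_2\}$ and

$$
t_1=\Bigl\lceil n+2\lambda/I-\bigl(h_\Lambda(S_{T_J}/\sqrt n)-b\delta\bigr)\sqrt n\Bigr\rceil .
$$

Since $W/\sqrt n\to\infty$, eventually $t_1\in\mathcal W$. On the event (18), $t_1+h(S_{t_1})\ge n+2\lambda/I$, and so $\tau^*\le t_1$. Outside this event, $\tau^*\le n+2\lambda/I+1$ still holds. Together with (17), this gives

$$
\mathbb E_{\mathbb P}[\tau^*]\le n-(\kappa-\varepsilon/2-o(1))\sqrt n,
$$

which contradicts the choice of the counterexamples. ∎

## Appendix E: Proof of Corollary 1

It is first shown that

$$
\lambda\,r(m/\lambda)-C\log(m+1)\le\log R_m\le\lambda\,r(m/\lambda). \tag{19}
$$

The upper bound follows from $\min\{x,x^2\}=\min_{1\le s\le2}x^s$.

For the lower bound, let $v$ be a distribution on $\mathcal X$, and put

$$
F(v,s)=mH(v)+s\Bigl(\lambda+m\sum_xv(x)\log q(x)\Bigr).
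$$

If $v$ is the empirical distribution of a word of length $m$, at least $(m+1)^{-|\mathcal X|}e^{mH(v)}$ words share it [14, Ch. 11]. For such $v$,

$$
\log R_m\ge\min_{1\le s\le2}F(v,s)-C\log(m+1).
$$

Rounding an arbitrary $v$ to an empirical distribution changes $F$ by at most $C\log(m+1)$, so this bound holds for all $v$. The function $F$ is concave in $v$ and affine in $s$, and $\max_vF(v,s)=s\lambda-m\varphi(s)$. The minimax theorem now gives (19).

The function $r$ is concave, with $r(0)=1$, $r(\gamma^*)=1/2$ and $r(\gamma^{**})=0$. By concavity,

$$
r(\gamma)\ge\frac12+\frac{\gamma^*-\gamma}{2\gamma^*}\qquad\text{for }0\le\gamma\le\gamma^*,
$$

and the reverse inequality holds for $\gamma\ge\gamma^*$.

By (19), it follows that $R_m/(\sqrt n\,\lambda^5)\to\infty$ in case 1, provided that $C$ is large enough, and that $R_m=o(\sqrt n)$ in case 2. In case 3, $R_m=n^{r(\gamma)+o(1)}$ with $0<r(\gamma)\le1/2$. In case 4, $R_m\le1$. Each statement now follows from Theorem 3.1. ∎
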